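# The Cost of the Smoothing Parameter in Least Squares Methods for Nonmonotone Variational Inequalities over Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-Newton subspace trust region (QNSTR) algorithm of Qiu, Jiang and Chen minimizes the squared natural residual of a box-constrained variational inequality (VI), smoothed with a fixed parameter $\mu$. We study the cost of reducing the gradient of this function to norm $\delta$ without increasing the residual. We assume that the operator has a bounded Lipschitz Jacobian and that the initial residual is bounded. Under mild conditions on its parameters and initialization, QNSTR needs $\Theta(\mu^{-1}\delta^{-2})$ iterations in the worst case. The lower bound holds for every choice of subspaces, on a strongly convex-strongly concave quadratic in three variables. We then give an algorithm that needs $O(\delta^{-2}+\mu^{-2/3}\delta^{-5/3})$ operator values and Jacobian-vector products. Finally, on general VIs, not necessarily of min-max type, every deterministic algorithm needs $\Omega(\delta^{-2}+\min\{\mu^{-2/5}\delta^{-9/5},\delta^{-7/3}\})$ of them. Hence the smooth rate $\delta^{-2}$ is deterministically attainable on this class exactly when $\mu\gtrsim\sqrt\delta$. For $\mu=\delta$, the exponent of $1/\delta$ is $3$ for QNSTR, and the optimal deterministic exponent lies between $11/5$ and $7/3$.

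## 1 Introduction

Let $Z=X\times Y=[l,u]\subset\mathbb R^d$ be a bounded box. The first-order optimality condition of $\min_{x\in X}\max_{y\in Y}f(x,y)$ is the VI
$$0\in H(z)+\mathcal N_Z(z),\tag{1}$$
where $z=(x,y)$ and $H=(\nabla_xf,-\nabla_yf)$. For any operator $H$, problem (1) is equivalent to the nonsmooth equation $z-\mathrm{mid}(l,u,z-H(z))=0$. Qiu, Jiang and Chen [12] replace its left side by a smoothing approximation $F$ with parameter $\mu$, and apply their QNSTR algorithm to
$$\min_{z\in\mathbb R^d}\ r(z):=\tfrac12\|F(z)\|^2.\tag{2}$$
They prove that $\|\nabla r(z_k)\|\to0$, without a rate. The parameter $\mu$ must be small, since an $\epsilon$-solution of (1) is guaranteed only for $\mu=O(\epsilon)$. In their comparison experiments, both $\mu$ and the gradient tolerance $\delta$ are $10^{-8}$.

The gradient of $r$ has a Lipschitz constant of order $1/\mu$. The usual analysis of smoothing methods therefore gives $O(\mu^{-1}\delta^{-2})$ iterations (see, e.g., [9]). This order is sharp for arbitrary functions with that Lipschitz constant [4, 5]. However, $r$ is not arbitrary. Its $i$-th kink contributes curvature of order at most $|F_i|/\mu$, and $\sum_iF_i^2$ is bounded. It is thus unclear whether the factor $1/\mu$ belongs to the analysis, the algorithm or the problem.

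Earlier results do not decide this. Lower bounds for Gauss-Newton type methods on smooth systems are given in [14]. For nonsmooth composite problems, upper bounds are known with full Jacobians [6] and with Jacobian-vector products [8], but for stationarity measures other than $\|\nabla r\|$. The lower bounds of [10, 13, 15] concern minimax problems that are concave in the maximizing variable. The exponential lower bound of [3] concerns solving (1), which is harder than finding a stationary point of (2).

Our contributions concern fixed $\mu$ and the problem class of Definition 2.1.

(i) We show that the worst-case iteration count of QNSTR is $\Theta(\mu^{-1}\delta^{-2})$, under conditions on the parameters that the values in [12] satisfy and a natural initialization of the quasi-Newton matrices. The hard problem is a quadratic min-max problem whose generalized Jacobians are all nonsingular.

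(ii) We reduce the number of oracle calls to $O(\delta^{-2}+\mu^{-2/3}\delta^{-5/3})$ by storing the Jacobian rows that belong to large residuals.

(iii) We prove that no deterministic algorithm removes the dependence on $\mu$ for general VIs when $\mu\ll\sqrt\delta$. Together with (ii), this locates the threshold up to constant factors. Below the threshold, our two bounds do not match.

Section 2 fixes the problem class and the oracle. Sections 3, 4 and 5 contain (i), (ii) and (iii), and Section 6 concludes. The two lower bounds are proved in the appendices.

**Notations.** $\|\cdot\|$ is the Euclidean or induced norm, and $\nabla H$ is the Jacobian matrix. For an index set $I$, the vector $w_I$ agrees with $w$ on $I$ and is zero elsewhere. The positive constants $c$ and $C$ may change from line to line. They never depend on $\mu$, $\delta$ or $d$.

## 2 Smoothing approximation and oracle complexity

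Throughout, $\mu,\delta\in(0,1]$ and $u_i-l_i\ge1$. Let $q(z)=z-H(z)$. The smoothing approximation of [12] is $F_i(z)=z_i-p_i(q_i(z))$, where
$$p_i(t)=\begin{cases}l_i+(t-l_i+\mu/2)^2/(2\mu),&|t-l_i|\le\mu/2,\\ u_i-(u_i-t+\mu/2)^2/(2\mu),&|t-u_i|\le\mu/2,\\ \mathrm{mid}(l_i,u_i,t),&\text{otherwise.}\end{cases}$$
Each $p_i'$ takes values in $[0,1]$ and is $1/\mu$-Lipschitz. With $D(z)=\mathrm{diag}(p_i'(q_i(z)))$, the Jacobian of $F$ is $J=I-D\nabla q$, and $\nabla r=J^\top F$.

**Definition 2.1.** The class $\mathcal P(\Lambda)$ consists of the triples $(H,Z,z_0)$, in any dimension, such that $\|\nabla H\|\le\Lambda$ on $\mathbb R^d$, $\nabla H$ is $\Lambda$-Lipschitz, and $\|F(z_0)\|\le\Lambda$. A point $z$ is *$\delta$-stationary* if $r(z)\le r(z_0)$ and $\|\nabla r(z)\|\le\delta$.

**Definition 2.2.** An algorithm knows $Z,z_0,\mu,\delta$ and $\Lambda$. In one *oracle call* it submits any three vectors $z,z',z''$ and receives $H(z)$, $\nabla H(z)z'$ and $\nabla H(z)^\top z''$. Other arithmetic is not counted.

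Two calls give $\nabla r(z)$, and one call gives a row of $\nabla q(z)$. The following lemma isolates the only term of $\nabla r$ that varies at rate $1/\mu$.

**Lemma 2.3.** *Consider a problem in $\mathcal P(\Lambda)$. If $r(z)\le r(z_0)$, then for every $s$,*
$$\big\|\nabla r(z+s)-\nabla r(z)+\nabla q(z)^\top(D(z+s)-D(z))F(z)\big\|\le C\|s\|,\tag{3}$$
*where $C$ depends only on $\Lambda$. In particular, $\|\nabla r(z+s)-\nabla r(z)\|\le C\|s\|/\mu$.*

*Proof.* The vector in (3) equals
$$J(z+s)^\top(F(z+s)-F(z))-(\nabla q(z+s)-\nabla q(z))^\top D(z+s)F(z).$$
Use $\|J\|\le2+\Lambda$ and $\|F(z)\|\le\Lambda$. The last claim follows from $\|D(z+s)-D(z)\|\le(1+\Lambda)\|s\|/\mu$. ∎

## 3 The QNSTR algorithm and its worst-case complexity

At iteration $k$, let $g_k=\nabla r(z_k)$. QNSTR chooses a subspace $V_k$ containing $g_k$ and minimizes
$$m_k(s)=r(z_k)+g_k^\top s+\tfrac12s^\top(J_k^\top J_k+A_k)s$$
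over $\{s\in V_k:\|s\|\le\Delta_k\}$. Let $\rho_k$ be the ratio of actual to predicted decrease. The step is accepted if $\rho_k>\eta$. The radius is multiplied by $\beta_1$ if $\rho_k<\zeta_1$. It may grow, by a factor of at most $\beta_2$, only if $\rho_k\ge\zeta_2$. Otherwise it is unchanged. Here $0<\beta_1<1<\beta_2$ and $0\le\eta<\zeta_1<\zeta_2\le1$.

In [12], $A_k$ comes from a truncated two-block BFGS formula with the fallback value
$$A_k=\mathrm{diag}\big(\|F_x(z_k)\|I,\ \|F_y(z_k)\|I\big),\tag{4}$$
where $F_x$ and $F_y$ are the two blocks of $F$. We allow any symmetric $A_k$ with $\|A_k\|\le\gamma+\|F(z_0)\|$ for a fixed $\gamma$. This includes the bound used in the convergence proof of [12].

**Theorem 3.1.** *Fix the parameters of QNSTR, including $\Delta_0$.*

*(i) On $\mathcal P(\Lambda)$, QNSTR reaches a $\delta$-stationary point within $C\mu^{-1}\delta^{-2}$ iterations.*

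*(ii) Suppose that $\beta_1+\zeta_1<1$ and that $A_k$ is given by (4) until a step is first accepted. There are $\Lambda,\delta_0,\mu_0,c>0$, depending only on the parameters, with the following property. For all $\delta\le\delta_0$ and $\mu\le\mu_0$, there is a quadratic min-max problem in $\mathcal P(\Lambda)$ with $d=3$ such that, for every choice of the subspaces $V_k$,*
$$\|g_k\|>\delta\quad\text{and}\quad\|F(z_k)\|\ge1\qquad\text{for all }k\le c\,\mu^{-1}\delta^{-2}.$$
*Its objective is $c\delta$-strongly convex in $x$ and $c\delta$-strongly concave in $y$. Moreover, $I-D+D\nabla H$ is nonsingular for every diagonal $D$ with entries in $[0,1]$.*

*Proof of (i).* Suppose that $\|g_k\|>\delta$. Lemma 2.3 gives $|r(z_k+s)-m_k(s)|\le C\|s\|^2/\mu$. The Cauchy step shows that the predicted decrease is at least $c\delta\min\{\Delta_k,\delta\}$. Hence $\rho_k\ge\zeta_1$ whenever $\Delta_k\le c\mu\delta$, and all radii are at least $c\mu\delta$.

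Each iteration with $\rho_k\ge\zeta_1$ therefore decreases $r$ by at least $c\mu\delta^2$. The number $K$ of such iterations is $O(\mu^{-1}\delta^{-2})$. Every other iteration multiplies the radius by $\beta_1$, so there are at most $C(K+1+\log(1/(\mu\delta)))$ of them. ∎

Part (ii) is proved in Appendix A.

**Remark 1.** The values $\beta_1=0.5$ and $\zeta_1=0.02$ used in [12] satisfy the condition in (ii). The matrix $A_0$ is not specified there. Formula (4) is the natural choice before a nonzero secant pair exists.

**Remark 2.** Take $\delta=\delta_0$ in (ii). The problem then has a bounded condition number and satisfies the nonsingularity hypothesis of [12] everywhere. With $\mu=O(\epsilon)$, QNSTR needs $\Omega(1/\epsilon)$ iterations merely to bring the residual below $1$. Projected gradient descent-ascent solves the same problem to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations. Thus no rate polynomial in $\log(1/\epsilon)$ can be added to the convergence theorem of [12].

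The cause is a stable zigzag inside the smoothing layer. Related phenomena are the failure of Cauchy steps in nonsmooth trust region methods [1] and the two-cycles of normalized gradient descent [2].

## 4 A row-caching algorithm and its convergence analysis

Few residual components can be large, so it pays to model their kinks explicitly. As with lazy Hessian updates [7], we reuse derivatives evaluated at earlier points. Here the lifetime of a row depends on the size of its residual. Set
$$a=\max\{\mu,(\mu\delta)^{1/3}\},\qquad\varphi(t)=(a+t)t/\mu.$$
For each integer $\ell\ge0$ with $2^\ell a<\Lambda$, we keep an anchor point $\bar z_\ell$ and a cache of rows of $Q_\ell=\nabla q(\bar z_\ell)$. At the iterate $z_k$, let
$$I_\ell=\{i:2^\ell a<|F_i(z_k)|\le2^{\ell+1}a\}.$$
Writing $q_i=q_i(z_k)$, define
$$\psi_k(s)=g_k^\top s-\sum_\ell\sum_{i\in I_\ell}F_i(z_k)\Big[p_i\big(q_i+(Q_\ell s)_i\big)-p_i(q_i)-p_i'(q_i)(Q_\ell s)_i\Big].$$

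**Algorithm 1 (row caching).** Start with $\bar z_\ell=z_0$ and empty caches. Let $M$ be the constant of Lemma 4.1. For $k=0,1,\dots$:

1. Compute $F(z_k)$ and $g_k$. Stop if $\|g_k\|\le\delta$.
2. For each $\ell$, if the sum of the step lengths since $\bar z_\ell$ exceeds $2^{-3\ell/2}$, set $\bar z_\ell=z_k$ and empty that cache.
3. For each $\ell$, query at $\bar z_\ell$ the rows $i\in I_\ell$ that are not in its cache.
4. Let $\hat\psi_k(s)=\psi_k(s)+M\|s\|\varphi(\|s\|)$. Find $s_k$ with $\hat\psi_k(s_k)\le0$ and $\|\nabla\hat\psi_k(s_k)\|\le\delta/2$. Set $z_{k+1}=z_k+s_k$.

The function $\hat\psi_k$ is known explicitly, continuously differentiable and coercive. Gradient descent from zero therefore completes Step 4 without oracle calls.

**Lemma 4.1.** *There is $M\ge1$, depending only on $\Lambda$, such that $r(z_k)\le r(z_0)$ implies*
$$\|\nabla r(z_k+s)-\nabla\psi_k(s)\|\le M\varphi(\|s\|)\quad\text{for all }s.$$

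*Proof.* Write $Q,D,F$ for the values of $\nabla q,D,F$ at $z_k$. Let $D^+=D(z_k+s)$ and $D_\ell=\mathrm{diag}(p_i'(q_i+(Q_\ell s)_i))$. Then
$$\nabla\psi_k(s)=g_k-\sum_\ell Q_\ell^\top(D_\ell-D)F_{I_\ell}.$$
Compare this with (3). The indices with $|F_i|\le a$ contribute at most $Ca\|s\|/\mu$ to the difference. The indices in $I_\ell$ contribute at most
$$\|Q^\top(D^+-D_\ell)F_{I_\ell}\|+\|(Q-Q_\ell)^\top(D_\ell-D)F_{I_\ell}\|.\tag{5}$$
Step 2 ensures that $\|Q-Q_\ell\|\le\Lambda2^{-3\ell/2}$. Hence
$$\|q(z_k+s)-q(z_k)-Q_\ell s\|\le\Lambda(2^{-3\ell/2}+\|s\|)\|s\|.$$
Since each $p_i'$ is $1/\mu$-Lipschitz, (5) is at most $C2^\ell a(2^{-3\ell/2}+\|s\|)\|s\|/\mu$. Sum over $\ell$, using $\sum_\ell2^\ell a\le2\Lambda$. The remainder in (3) is absorbed because $a\ge\mu$. ∎

**Theorem 4.2.** *On $\mathcal P(\Lambda)$, Algorithm 1 finds a $\delta$-stationary point with at most $C(\delta^{-2}+\mu^{-2/3}\delta^{-5/3})$ oracle calls, where $C$ depends only on $\Lambda$.*

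*Proof.* Let $t_k=\|s_k\|$. Integrating Lemma 4.1 and using Step 4, we obtain
$$r(z_k)-r(z_{k+1})\ge\tfrac12Mt_k\varphi(t_k),\qquad\|g_{k+1}\|\le\delta/2+4M\varphi(t_k).$$
In particular, $r$ does not increase, so the lemma applies at every iterate.

Suppose that $\|g_{k+1}\|>\delta$. Then $M\varphi(t_k)\ge\delta/8$, so the decrease is at least $\delta t_k/16$. Since $a^2\ge\mu\delta$, we also have $t_k\ge\mu\delta/(16Ma)$. Thus the steps before the last have total length at most $C/\delta$, and there are at most $Ca/(\mu\delta^2)$ iterations.

It remains to count the rows. The anchor $\bar z_\ell$ takes at most $C2^{3\ell/2}/\delta$ values. While it is fixed, the iterates that use it lie on a path of length at most $1$. Along this path,
$$\max_k|F_i(z_k)|\le|F_i(\bar z_\ell)|+\sum_k|F_i(z_{k+1})-F_i(z_k)|.$$
The vector of these maxima therefore has norm at most $2\Lambda+2$. Hence at most $C4^{-\ell}a^{-2}$ rows enter the cache for this anchor. Summing over $\ell$ gives at most $C/(\delta a^2)$ rows.

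The total is $C(a\mu^{-1}\delta^{-2}+a^{-2}\delta^{-1})$, and the choice of $a$ gives the claim. ∎

## 5 A lower bound for deterministic algorithms

**Theorem 5.1.** *There are absolute constants $\Lambda_0,\delta_0,c>0$ with the following property. Let $\delta\le\delta_0$ and $\mu\le1$. Every deterministic algorithm that finds a $\delta$-stationary point of each problem in $\mathcal P(\Lambda_0)$ makes, on some problem, at least*
$$c\,\delta^{-2}\Big(1+\min\big\{(\sqrt\delta/\mu)^{2/5},\ \delta^{-1/3}\big\}\Big)$$
*oracle calls. The hard problems have a bounded box and dimension $O(\delta^{-7/3})$.*

The proof is given in Appendix B. No linear span assumption is made. The bound of Theorem 4.2 can be written as $C\delta^{-2}(1+(\sqrt\delta/\mu)^{2/3})$, so we obtain a sharp threshold.

**Corollary 5.2.** *Fix $\Lambda\ge\Lambda_0$ and let $\mu=\mu(\delta)$. As $\delta\to0$, the deterministic oracle complexity on $\mathcal P(\Lambda)$ is $\Theta(\delta^{-2})$ if and only if $\mu=\Omega(\sqrt\delta)$. For $\mu=\delta$, it is $\Omega(\delta^{-11/5})$ and $O(\delta^{-7/3})$.*

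**Remark 3.** The hard operators in Theorem 5.1 are not of the form $(\nabla_xf,-\nabla_yf)$. The theorem concerns stationarity of the given function $r$. It does not address methods that change $\mu$ or rescale $H$, and hence change $r$.

**Remark 4.** The construction starts from a zero-chain in the sense of [4]. Each link is slowed by a linear chain, as in [10, 15], and matrices are chosen adaptively, as in [11]. The new difficulty is that stiffness must come from the kinks of a known box. A set of $n$ kinks with bounded residual supplies curvature $1/(\mu\sqrt n)$ in many directions, but $n$ calls reveal all its rows. We therefore replace the rows about $1/\delta$ times along the chain. Balancing these effects gives the exponent $2/5$.

## 6 Conclusion

The factor $1/\mu$ in the complexity of QNSTR is real, even for well-conditioned quadratic min-max problems and arbitrary subspaces. It is not intrinsic to problem (2). For general VIs and deterministic algorithms, smoothing has no asymptotic cost when $\mu\gtrsim\sqrt\delta$. For $\delta^{4/3}\le\mu\le\sqrt\delta$, it costs a factor between $(\sqrt\delta/\mu)^{2/5}$ and $(\sqrt\delta/\mu)^{2/3}$, up to constants. We have not closed this gap. We also have no analogue of Theorem 5.1 for randomized algorithms or for min-max operators.

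## Appendix A: Proof of Theorem 3.1(ii)

Constants in $O(\cdot)$ depend only on the parameters of QNSTR. Choose $\bar\rho$ with $\zeta_1<\bar\rho<\min\{\zeta_2,1-\beta_1\}$, and set
$$t_0=\sqrt{1/\bar\rho-1},\qquad b=2\sqrt{1+t_0^2},\qquad K=2b/\beta_1.$$
We will fix a small $\nu>0$, then $\tau\ll\nu$, and then $\delta_0,\mu_0$ with $\delta_0+\sqrt{\mu_0}\ll\tau$. Choose $\sigma\in(2\delta,2\delta/\beta_1]$ so that $\Delta_*:=b\sigma\mu$ equals $\Delta_0\beta_1^j$ for an integer $j\ge0$.

**The problem.** On $X=[0,1]$ and $Y=[-1/\sigma,1/\sigma]^2$, let
$$f(x,y)=\tfrac12x^2-xy_1-\tfrac\sigma2y^\top Ey-2y_1-4Ky_2,\qquad E=\begin{pmatrix}3K&-1\\-1&1/(2K)\end{pmatrix}.$$
The matrix $E$ is positive definite, and the symmetric part of $\nabla H$ is $\mathrm{diag}(1,\sigma E)$. This gives strong convexity and concavity. If $(I-D+D\nabla H)^\top w=0$, taking the inner product with $Dw$ gives $Dw=0$, and then $w=0$. This gives nonsingularity.

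Write $p$ for the smoothing function of the $x$-coordinate. At all points considered below, the bounds on $y$ are inactive, so
$$F_x=x-p(y_1),\qquad F_y=(x+2,\,4K)+\sigma Ey.$$
Consequently,
$$G:=\partial_xr=2x+2-p(y_1)+\sigma(Ey)_1,\qquad\nabla_yr=-F_xp'(y_1)(1,0)+\sigma EF_y.$$
Define $t$ by $y_1=-\mu/2+\sigma\mu(K+t)$, and let
$$\Omega=\{z:\ |t|\le K,\ |G|\le2\tau\sigma,\ |y_2|\le2\tau/\sigma\}.$$
On $\Omega$ we have $p'(y_1)=\sigma(K+t)$, $F_x=-1+O(\tau)$ and $F_y=(1,4K)+O(\tau)$. Since $E(1,4K)^\top=(-K,1)^\top$, it follows that
$$\nabla r=\sigma\big[(0,t,1)+O(\tau)\big]\quad\text{on }\Omega.\tag{6}$$
In particular, $\|\nabla r\|>\delta$ and $\|F\|\ge1$ there. Let $z_0$ be the point with $t=t_0$, $y_2=0$ and $G=0$. It lies outside $Z$, which QNSTR permits. Both $\|F(z_0)\|$ and $\|\nabla H\|$ are $O(1)$.

**The first $j$ steps are rejected.** At $z_0$, formula (4) makes the model Hessian equal to $B=B^\circ+O(\sigma)$, where
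$$B^\circ=\mathrm{diag}(2+|F_x|,\|F_y\|,\|F_y\|).$$
The $x$-component of $g_0$ is zero. The model with Hessian $B^\circ$ is therefore minimized over the trust region at
$$s^\circ=-\min\{\Delta_k,\|g_0\|/\|F_y\|\}\,g_0/\|g_0\|\in V_k.$$
Adding the optimality conditions for $s^\circ$ and the actual step $s$ gives
$$\|s-s^\circ\|\le\|B-B^\circ\|\,\|s^\circ\|/\lambda_{\min}(B)=O(\sigma)\|s^\circ\|.$$

For $k<j$ we have $\|s^\circ\|\ge\Delta_*/\beta_1$. Let $s'=\Delta_*s/(\beta_1\|s^\circ\|)$. The segment from $z_0$ to $z_0+s'$ lies in $\Omega$, and integrating (6) gives
$$r(z_0+s')-r(z_0)=\sigma^2\mu\Big[\frac{b^2}{2\beta_1}\Big(\frac{1-\bar\rho}{\beta_1}-1\Big)+O(\tau)\Big]>0.$$
Within distance $1/4$ of $z_0$, the function $p(y_1)-x$ is positive and convex, so $r$ is convex. Since $\|s\|=O(\sigma)$, we conclude that $r(z_0+s)>r(z_0)$. Thus $z_j=z_0$ and $\Delta_j=\Delta_*$.

**The radius then stays fixed.** We claim that the conditions
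$$\Delta_k=\Delta_*,\qquad\big||t|-t_0\big|\le\nu,\qquad|G|\le\tau\sigma\tag{7}$$
are preserved as long as $|y_2|\le\tau/\sigma$.

Let $s^\circ=-\Delta_*g_k/\|g_k\|$. The model Hessian is bounded, so $m_k(s)\le m_k(s^\circ)$ implies $g_k^\top s\le-\Delta_*\|g_k\|+O(\Delta_*^2)$. Hence
$$\|s-s^\circ\|^2=O(\Delta_*^3/\|g_k\|)=O(\mu\Delta_*^2).$$
The segment from $z_k$ to $z_k+s$ lies in $\Omega$. By (6), the new value of $t$ is
$$t^+=\mathcal T(t)+O(\tau),\qquad\mathcal T(t)=t-\frac{bt}{\sqrt{1+t^2}}.$$
The map $\mathcal T$ is odd, $\mathcal T(t_0)=-t_0$, and $\mathcal T'(t_0)=1-2\bar\rho\in(-1,1)$. This preserves the second condition in (7).

On $\Omega$ we have $\partial_xG=2$ and $\nabla_yG=O(\sigma)$. Therefore
$$G^+=(1-2\Delta_*/\|g_k\|)G+O\big((\sqrt\mu+\sigma)\sigma\mu\big).$$
Since $2\Delta_*/\|g_k\|$ lies in $[c\mu,1]$ and $\sqrt\mu+\sigma\ll\tau$, the third condition is preserved.

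Finally, (6) shows that the actual decrease is
$$\sigma^2\mu\Big[\frac{t^2-(t^+)^2}2+\frac b{\sqrt{1+t^2}}+O(\tau)\Big]=\sigma^2\mu\,[2+O(\nu)].$$
The predicted decrease is $\Delta_*\|g_k\|+O(\Delta_*^2)=\sigma^2\mu[b^2/2+O(\nu)]$. Thus $\rho_k=\bar\rho+O(\nu)\in(\zeta_1,\zeta_2)$. The step is accepted and the radius is unchanged, which proves the claim.

Each step changes $y_2$ by at most $b\sigma\mu$. The iterates therefore remain in $\Omega$ for at least $\tau/(b\sigma^2\mu)\ge c\mu^{-1}\delta^{-2}$ iterations. ∎

## Appendix B: Proof of Theorem 5.1

We construct a chain function, embed it in a VI, and then hide its coordinates from the algorithm. All constants here are absolute. Set
$$N=\lfloor1/\delta\rfloor,\qquad m=\Big\lfloor\tfrac15\min\{(\sqrt\delta/\mu)^{2/5},\delta^{-1/3}\}\Big\rfloor,\qquad n=4Nm.$$
If $m\ge1$, then $\kappa:=1/(\mu\sqrt n)$ satisfies
$$\kappa\ge2m^2,\qquad\kappa\mu/2>2m\delta.\tag{8}$$
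If $m=0$, reset $m=n=1$ and take the matrices $Q_j$ below to be zero. We call this the *plain case*. In both cases $m^3\delta\le1$.

### B.1 The chain

There are $N^2$ links, divided into $N$ consecutive phases of $N$ links. Link $k$ has the coordinates $(s_k,y_{k,1},\dots,y_{k,m-1},t_k)$. Listing them in order gives $x\in\mathbb R^T$, where $T=N^2(m+1)$. Put
$$y_{k,0}=s_k/\sqrt m,\qquad y_{k,m}=t_k/\sqrt m,\qquad b_{k,i}=y_{k,i}-y_{k,i-1}\quad(1\le i\le m).$$
Let $b$ be the vector of all these differences, and let $b^j\in\mathbb R^{Nm}$ be its part in phase $j$. Set $\ell_k=1$ for the last link of each phase and $\ell_k=\delta$ for the other links. Write $\tau_k=t_k/\ell_k$.

Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a set $S$ of links, let
$$P(S)=\chi\Big(1+\sum_{i\in S}\chi(\tau_i-4)^2\Big).$$
For link $k$ in phase $j$, define the *gates*
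$$\theta_j=P(\{N,2N,\dots,(j-1)N\})\,\chi(\tau_{jN}-2),$$
$$G_k=\theta_j\,P(\{(j-1)N+1,\dots,k-1\})\,\chi(\tau_k-2).$$

If $P(S)\ne0$, then $\tau_i>5$ for all $i\in S$, and the sum defining $P(S)$ is less than $1$. Its first two derivatives with respect to the $\tau_i$ therefore have norms bounded independently of $|S|$. Also, $\chi(\tau_k-2)\ne0$ requires $\tau_k<4$. We obtain the following facts.

- The $\theta_j$ have disjoint supports, and so do the $G_k$.
- A gate does not vary with $t_k$ when $\tau_k<3$ or $\tau_k>6$.
- $\|\nabla G_k\|\le C/\delta$ and $\|\nabla^2G_k\|\le C/\delta^2$.
- $\|\nabla^2\theta_j\|\le C$. Since $\theta_j\ge0$, this also gives $\|\nabla\theta_j\|\le C\sqrt{\theta_j}$.

Choose smooth $\omega_k:\mathbb R\to[0,1]$ with $|\omega_k'|\le2/\delta$ such that
$$\omega_k=1\ \text{ on }(-\infty,-2\delta]\cup[2\delta,6\ell_k],\qquad\omega_k=0\ \text{ on }[-\delta,\delta]\cup[7\ell_k,\infty).$$
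Fix a bounded smooth $\phi$ with $\phi(s)=s$ on $[-3,3]$, $0\le\phi'\le1$ and bounded $\phi''$. For large constants $B$ and $\Phi_0$, let
$$\Phi(x)=\Phi_0+2\|b\|^2-B\delta\sum_k\int_0^{t_k}\omega_k(t)\,dt-\delta^2\sum_kG_k\,\phi(s_k/\delta).$$
The Hessian of $\Phi$ is bounded. Since $\delta\sum_k\ell_k\le2$, taking $\Phi_0$ large relative to $B$ gives $\Phi\ge\Phi_0/2+2\|b\|^2$.

Let $\alpha=n^{-1/2}(1,\dots,1)\in\mathbb R^n$. Let $Q_1,\dots,Q_N\in\mathbb R^{n\times Nm}$ each have orthonormal columns orthogonal to $\alpha$. Let $p$ be the smoothed projection onto $[0,\infty)$, applied componentwise. Define
$$\hat q(x)=\sum_j\theta_jQ_jb^j,\qquad\Psi(x)=\Phi(x)+\alpha^\top p(\hat q(x)).$$

**Lemma B.1.** *For a sufficiently large absolute constant $B$, every $x$ with $x_T=0$ satisfies $\|\nabla\Psi(x)\|>\delta/2$.*

*Proof.* Put $h_j(\beta)=\alpha^\top(p(Q_j\beta)-p(0))$. Up to an additive constant, $\Psi=\Phi+\sum_jh_j(\theta_jb^j)$. Since $Q_j^\top\alpha=0$, the function $h_j$ is convex, nonnegative and $1/2$-Lipschitz. Outside the plain case, it equals $\kappa\|\beta\|^2/2$ for $\|\beta\|\le\mu/2$.

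Suppose that $g=\nabla\Psi(x)$ has norm at most $\delta/2$. Let
$$\pi^j=\theta_j\nabla h_j(\theta_jb^j)+4b^j,$$
and index the entries of $\pi$ in the same way as those of $b$. Then
$$g_{s_k}=-\pi_{k,1}/\sqrt m-\delta G_k\phi'(s_k/\delta),\qquad g_{y_{k,i}}=\pi_{k,i}-\pi_{k,i+1}\quad(1\le i<m).$$
Summing along a link gives $|\pi_{k,i}|\le\sqrt m(\delta G_k+\sqrt2\|g^{(k)}\|)$, where $g^{(k)}$ is the part of $g$ in link $k$. At most one $G_k$ is nonzero, so
$$\|\pi\|\le2m\delta.\tag{9}$$

Let $W_j=\nabla h_j(\theta_jb^j)^\top b^j\ge0$. By (9),
$$\theta_jW_j+4\|b^j\|^2\le2m\delta\|b^j\|.$$
Hence $\|b^j\|\le m\delta/2$ and $\theta_jW_j\le m^2\delta^2$. Also $W_j\le\|b^j\|/2\le m\delta$. It follows that
$$W_j\|\nabla\theta_j\|\le C\sqrt{\theta_j}\,W_j\le C(m\delta)^{3/2}\le C\delta.\tag{10}$$

Let $\nu_k$ be the direction with $s_k=t_k=1$, with $y_{k,i}=m^{-1/2}$ for $1\le i<m$, and with all other coordinates zero. It leaves $b$ unchanged, and $\|\nu_k\|\le\sqrt3$. Thus $|g^\top\nu_k|<\delta$, while
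$$g^\top\nu_k=-B\delta\,\omega_k(t_k)-\delta G_k\phi'(s_k/\delta)+\mathcal E_k.\tag{11}$$
Here $\mathcal E_k$ collects the derivatives of the gates. By (10) and the gate bounds, $|\mathcal E_k|\le C_0\delta$, with $C_0$ independent of $B$.

Take $B>C_0+1$. Then (11) forces $\omega_k(t_k)<1$. Each link is therefore either *open*, with $|t_k|<2\delta$, or *closed*, with $\tau_k>6$. All gates are locally constant, and $\mathcal E_k=0$.

The final link is open because $x_T=0$. Let $j$ be the first phase whose last link is open, and let $k$ be the first open link in that phase. Then $\theta_j=G_k=1$. We claim that $|t_k-s_k|\le\delta$.

In general, $|t_k-s_k|\le m\|b^j\|$, which proves the claim in the plain case. Otherwise, (9) and $W_j\ge0$ give $\|\nabla h_j(b^j)\|\le2m\delta$. If $\|b^j\|>\mu/2$, convexity along the ray through $b^j$ gives $\|\nabla h_j(b^j)\|\ge\kappa\mu/2$, contrary to (8). Hence $\pi^j=(\kappa+4)b^j$, and
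$$|t_k-s_k|\le2m^2\delta/\kappa\le\delta.$$

Thus $|s_k|\le3\delta$ and $\phi'(s_k/\delta)=1$. Now (11) gives $g^\top\nu_k\le-\delta$, a contradiction. ∎

### B.2 The variational inequality

Let $z=(v,\xi,w)\in\mathbb R^{4T+1}\times\mathbb R^n\times\mathbb R^{4T+1}$ and $z_0=0$. Choose a matrix $O$ with orthonormal columns $o_1,\dots,o_T$ in the $v$-space, and put $x=O^\top v$. Choose orthonormal vectors $e_0,\dots,e_T$ in the $w$-space, and put
$$U=I-\sum_{i=0}^Te_ie_i^\top+\sum_{i=0}^{T-1}e_{i+1}e_i^\top.$$
Then $\|U\|\le1$, and $e_0$ is orthogonal to the range of $U$.

Set $C_1=\Phi_0+1$, $R_0=3C_1$ and $R_1=20TC_1$. Let $S$ be smooth and nondecreasing, equal to the identity on $[-R_0,R_0]$, locally constant outside $[-2R_0,2R_0]$, and bounded by $2R_0$ in absolute value. For a small $\gamma_0\in(0,1]$, define
$$\tilde\Phi=\Phi(x)+\gamma_0\|v\|^2,\qquad\lambda=S\big(S(\tilde\Phi)+\alpha^\top\xi\big),$$
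and
$$H_v=0,\qquad H_\xi=\xi-\chi(\tilde\Phi/R_0)\,\hat q(x),\qquad H_w=\lambda e_0+w-\chi(\|w\|/R_1)(w-Uw).$$
The bounds are $[0,R]$ for the coordinates of $\xi$ and $[-R,R]$ for all others. Here $R$ is sufficiently large in terms of $R_1$ and $\gamma_0$. The components of $z-H(z)$ in $\xi$ and $w$ are bounded. Thus, at every point,
$$F_\xi=\xi-p\big(\chi(\tilde\Phi/R_0)\hat q\big),\qquad F_w=H_w.$$

The function $\tilde\Phi$ is nonnegative and has bounded Hessian. Hence both $\nabla\tilde\Phi$ and $b$ are bounded where $\tilde\Phi\le2R_0$. It follows that the first two derivatives of $H$ are bounded by absolute constants. Moreover, $\|F(0)\|\le\Phi_0+\mu\sqrt n/8\le C_1$. The problem therefore belongs to $\mathcal P(\Lambda_0)$ for an absolute constant $\Lambda_0$.

**Lemma B.2.** *For a large absolute constant $\Phi_0$ and sufficiently small $\gamma_0=\gamma_0(\delta)$, no point with $o_T^\top v=0$ and $e_T^\top w=0$ is $\delta$-stationary.*

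*Proof.* Suppose that $z$ is such a point. Then $\|F(z)\|\le C_1$.

For $t\in[0,1]$, the map $(1-t)I+tU$ is bidiagonal on $\mathrm{span}(e_0,\dots,e_{T-1})$. It is the identity on the orthogonal complement of $\mathrm{span}(e_0,\dots,e_T)$. Forward substitution for $t\le1/2$, and backward substitution for $t\ge1/2$, give
$$\|(1-t)w+tUw\|\ge\|w\|/(2T).$$
Therefore $\|w\|\le2T(C_1+2R_0)<R_1$. Near $z$, we thus have $\|F_w\|^2=\lambda^2+\|Uw\|^2$.

Consequently $|\lambda|\le C_1$. Since $p\ge0$ and $\|F_\xi\|\le C_1$, we also have $\alpha^\top\xi\ge-C_1$. Hence $\tilde\Phi\le2C_1$, and all cutoffs are inactive near $z$. In addition, $\|v\|\le\sqrt{2C_1/\gamma_0}$, so $F_v=0$ near $z$.

Let $\varepsilon=\nabla_\xi r=\xi-p(\hat q)+\lambda\alpha$, which has norm at most $\delta$. Then
$$2\lambda=\tilde\Phi+\alpha^\top p(\hat q)+\alpha^\top\varepsilon\ge\Phi_0/2-1$$
and
$$\nabla_vr=\lambda\big(O\nabla\Psi(x)+2\gamma_0v\big)-O\nabla\hat q(x)^\top\mathrm{diag}(p'(\hat q))\,\varepsilon.$$
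Since $\|b\|\le\sqrt{C_1}$, we have $\|\nabla\hat q\|\le C\sqrt{C_1}$, with $C$ independent of $\Phi_0$. Thus
$$\|\nabla\Psi(x)\|\le\frac{(1+C\sqrt{C_1})\,\delta}{\Phi_0/4-1}+2\sqrt{2C_1\gamma_0}.$$
Taking $\Phi_0$ large and then $\gamma_0$ small makes this at most $\delta/2$. This contradicts Lemma B.1. ∎

### B.3 The resisting oracle

The box and the dimension have been fixed independently of $O$, the $e_i$ and the $Q_j$. We choose these during the run.

The difference $b_{k,i}$ involves two consecutive coordinates of $x$. Attach it, and the corresponding column of $Q_j$, to the later one. Initially fix $o_1$ and $e_0$. At call $i\le T-1$, make the following choices before answering.

1. Choose a unit vector $o_{i+1}$ orthogonal to $o_1,\dots,o_i$ and to the $v$-parts of all vectors submitted so far.
2. Choose a unit vector $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to the $w$-parts of all vectors submitted so far.
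3. Let $j$ be the phase of coordinate $i+1$, and say that this call *belongs* to phase $j$. If a column of $Q_j$ is attached to that coordinate, choose it as a unit vector orthogonal to $\alpha$, to the earlier columns of $Q_j$, and to $z''_\xi$ for all calls so far that belong to phase $j$.

Step 3 is omitted in the plain case. Otherwise it imposes at most $Nm+N(m+1)<n$ linear conditions. The dimensions in Steps 1 and 2 also suffice.

We check that the answer to call $i$ is independent of later choices. Let $\mathcal V_i$ be the span of the first $i$ coordinate vectors of $\mathbb R^T$. By Step 1, both $x$ and $O^\top z'_v$ lie in $\mathcal V_i$.

The gates do not vary with $t_k$ near $t_k=0$, and $\omega_k(0)=0$. For $k>1$, $G_k\ne0$ requires $t_{k-1}\ne0$. Hence $\nabla\Phi(x)\in\mathcal V_{i+1}$ and $\nabla\theta_j(x)\in\mathcal V_i$.

The vectors $\hat q(x)$ and $\nabla\hat q(x)O^\top z'_v$ involve only columns attached to the first $i+1$ coordinates. For the transposed product, note that every $\theta_j$ of a later phase vanishes near $x$. All columns of earlier phases are already fixed. By Step 3, the remaining columns of the current phase will be orthogonal to $z''_\xi$. Thus $\nabla\hat q(x)^\top z''_\xi$ is determined and lies in $\mathcal V_{i+1}$. Finally, Step 2 determines all required products with $U$ and $U^\top$. These quantities determine the answer.

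Suppose that the algorithm stops after at most $T-2$ calls. Treat its output as a further call, and repeat that call until $T-1$ calls have been made. Then choose $e_T$ as in Step 2. The resulting problem is consistent with all answers, and the output satisfies $o_T^\top v=e_T^\top w=0$. By Lemma B.2, it is not $\delta$-stationary.

At least $T-1=N^2(m+1)-1$ calls are therefore necessary, which is the claimed bound. The dimension is $8T+2+n=O(\delta^{-7/3})$. ∎

## References

[1] P. Apkarian, D. Noll and L. Ravanbod. Nonsmooth bundle trust-region algorithm with applications to robust stability. *Set-Valued Var. Anal.* 24, 2016.

[2] S. Arora, Z. Li and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.

[3] M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

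[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[5] C. Cartis, N. I. M. Gould and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20, 2010.

[6] C. Cartis, N. I. M. Gould and Ph. L. Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM J. Optim.* 21, 2011.

[7] N. Doikov, E. M. Chayti and M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.

[8] D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.* 178, 2019.

[9] R. Garmanjani, D. Júdice and L. N. Vicente. Trust-region methods without using derivatives: worst case complexity and the nonsmooth case. *SIAM J. Optim.* 26, 2016.

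[10] H. Li, Y. Tian, J. Zhang and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.

[11] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.

[12] Z. Qiu, J. Jiang and X. Chen. A quasi-Newton subspace trust region algorithm for nonmonotone variational inequalities in adversarial learning over box constraints. arXiv:2302.05935, 2023.

[13] Q. Wu, Z. Gu and J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.

[14] N. Yudin and A. Gasnikov. Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.

[15] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash and N. He. The complexity of nonconvex-strongly-concave minimax optimization. *UAI*, 2021.
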